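# Identical Resources with Initial Utilities: EF1 Existence Is Polynomial, EF2 Existence Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents enter an allocation problem with different initial utilities, a complete allocation that is envy-free up to one resource (EF1-init) need not exist. Boehmer and Kreisel showed that the existence of a complete, exactly envy-free allocation can be decided in polynomial time if all resources are identical, and asked whether the same holds for EF1-init. For additive utilities, with the resources listed individually in the input, we determine how far their result extends in two directions: removing more resources and allowing more resource types. It does extend to EF1-init. However, for every fixed $k\ge2$, deciding the existence of a complete allocation that is envy-free up to $k$ resources is strongly NP-complete, even for identical resources. With two resource types, the problem is strongly NP-complete for every fixed $k\ge0$.

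## 1 Introduction

Support programs often hand out many units of one resource, such as doses, tutoring hours or service calls, to recipients who start from different positions. Boehmer and Kreisel [2026] model this by giving each agent an *initial utility* that counts in every envy comparison. They call the resulting versions of envy-freeness and envy-freeness up to one resource EF-init and EF1-init. A complete EF1-init allocation can fail to exist even for identical resources, and for general additive utilities deciding its existence is NP-complete.

For identical resources, they decide the existence of a complete EF-init allocation in polynomial time (their Theorem 3.7). The proof uses a transitivity property that fails for EF1-init, and they leave that case open. A planner who finds no EF-init allocation would try EF1-init next, and then allow two or more resources to be removed. The planner may also have a second kind of resource. We ask which of these steps preserve tractability.

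### 1.1 Our Contributions

Let EF$k$-init be the notion that allows $k$ resources to be removed. For additive utilities and individually listed resources, we classify the problem of deciding whether a complete EF$k$-init allocation exists.

| | $k=0$ | $k=1$ | fixed $k\ge2$ |
|---|---|---|---|
| identical resources | P [Boehmer and Kreisel, 2026] | P (Theorem 3.1) | NP-complete (Theorem 4.1) |
| two or more types | NP-complete (Theorem 5.2) | NP-complete (Corollary 5.1) | NP-complete (Theorem 4.1) |

All hardness results hold with numbers encoded in unary.

In Section 3, we answer the open question. We describe EF1-init allocations of identical resources by concave chains in the plane and show that a chain can be checked one segment at a time.

Section 4 contains our main result: removing a second resource makes the problem hard. An agent is described by only two numbers here, so a reduction cannot choose the constraints between pairs of agents freely. We show that three clusters of agents near a parabola can nevertheless encode an arbitrary graph.

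In Section 5, we show that a second resource type makes both tractable cases hard. Appendix A settles the case of 0/1 utilities, which Boehmer and Kreisel also ask about.

### 1.2 Related Work

Prakash HV et al. [2025] and Deligkas et al. [2025] study fair completions of a partial allocation, and Bentert et al. [2025] study how to remove envy by adding goods. For the latter problem, Lin et al. [2026] prove the dichotomy closest to ours: one added type can be handled by difference constraints, while two types are NP-complete. Their problem concerns exact envy-freeness and allows resources to remain unallocated. Their reduction also relies on agents who disagree about the initial bundles, which initial utilities rule out. Without initial utilities, Aziz et al. [2023] decide in polynomial time whether two types of chores admit an envy-free allocation.

We borrow several techniques. Dynamic programming over convex chains is standard in computational geometry [Eppstein et al., 1992]. Our counting argument for Clique is the one known from precedence-constrained knapsack [Johnson and Niemi, 1983], and Bentert et al. and Lin et al. use similar counts. Routing a graph through two increasing families of links is in the spirit of the two-queue layouts of subdivisions by Dujmović and Wood [2005].

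## 2 Preliminaries

There are agents $A=[n]$ and a set $R$ of $m\ge1$ resources, each listed in the input. Agent $i$ has an initial utility $b_i\ge0$ and a nonnegative additive utility function $u_i$ with $u_i(R)>0$. All numbers are rational. A *complete allocation* partitions $R$ into possibly empty bundles $X_1,\dots,X_n$. Two resources have the same *type* if every agent is indifferent between them.

**Definition 2.1.** Agent $i$ *envies* agent $j$ under EF$k$-init if $X_j\neq\emptyset$ and
$$b_i+u_i(X_i)<b_j+u_i(X_j\setminus Y)$$
for all $Y\subseteq X_j$ with $|Y|\le k$. An allocation without such envy is *EF$k$-init*.

For $k=0$ and $k=1$, these are EF-init and EF1-init. The problem EF$k$-init Existence asks whether a complete EF$k$-init allocation exists. It is in NP, since it suffices to remove the resources that $i$ values most.

**Identical resources.** If there is only one type, let $v_i>0$ be agent $i$'s utility for one resource, and let $x_i=|X_i|$. If $x_j\ge1$ and $i$ does not envy $j$, then
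$$x_j-x_i\le k+\frac{b_i-b_j}{v_i}. \tag{1}$$
Conversely, (1) rules out envy whenever $x_j\ge k$.

## 3 Removing One Resource Is Tractable

**Theorem 3.1.** *For identical resources, EF1-init Existence can be decided in polynomial time, using $O(n^2m^2(n+m))$ arithmetic operations.*

The idea is to draw agent $j$ as the point $(b_j,x_j)$ and to search for the upper convex hull of these points. An agent may envy someone far away on the hull, but we show that a single segment or endpoint always reveals the conflict.

### 3.1 Slots and Chains

A *slot* $s=(i,y)\in A\times[m]$ stands for the $y$-th resource of agent $i$. It lies at the point $(b_i,y)$ and has the line
$$\ell_s(\beta)=y+(b_i-\beta)/v_i$$
through that point. A point $q$ *forces* $s$ if it lies strictly above $\ell_s$. Let $F(q)$ be the set of slots forced by $q$. A set $T$ of slots is *closed* if it contains all slots forced by points of slots in $T$.

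**Observation 3.2.** *A complete EF1-init allocation exists if and only if there is a closed set of size $m$.*

*Proof.* The point $(b_i,y+1)$ forces $(i,y)$, so every closed set has the form $\{(i,y):y\le x_i\}$. A set of this form is closed exactly if $(b_j,x_j)$ does not force $(i,x_i+1)$ whenever $x_j\ge1$ and $x_i<m$. This is (1) for $k=1$. An agent who holds all $m$ resources envies nobody. ∎

A *chain* is a sequence $Q=(q_1,\dots,q_r)$ of $r\ge1$ slot points, with first coordinates $\beta_1<\dots<\beta_r$, whose piecewise linear interpolation $g$ is concave. Define
$$F(Q)=\bigcup_{a}F(q_a),\qquad H(Q)=\{(i,y):\beta_1\le b_i\le\beta_r,\ y\le g(b_i)\}.$$

**Lemma 3.3.** *There is a closed set of size $m$ if and only if some chain satisfies $F(Q)\subseteq H(Q)$ and $|F(Q)|\le m\le|H(Q)|$. The chain can be chosen with strictly decreasing slopes.*

*Proof.* If $T$ is closed, the vertices of its upper convex hull form a chain with $F(Q)\subseteq T\subseteq H(Q)$.

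Conversely, choose any $T$ of size $m$ with $F(Q)\subseteq T\subseteq H(Q)$. If $s\notin T$, then no $q_a$ forces $s$, so $g\le\ell_s$ on $[\beta_1,\beta_r]$. Hence no point of $T$ forces $s$. ∎

### 3.2 The Locality Lemma

**Lemma 3.4 (Locality Lemma).** *A chain satisfies $F(Q)\subseteq H(Q)$ if and only if the following conditions hold.*

- *(L1) No slot in $F(q_1)$ lies strictly to the left of $q_1$.*
- *(L2) No slot in $F(q_r)$ lies strictly to the right of $q_r$.*
- *(L3) For each $a<r$, no slot in $F(q_a)\cup F(q_{a+1})$ lies strictly above the line through $q_a$ and $q_{a+1}$.*

*Proof.* The conditions are necessary by the definition of $H(Q)$ and the concavity of $g$.

Assume that they hold, and let $s=(i,y)\in F(Q)$. We find $\xi\in[\beta_1,\beta_r]$ with $\xi\le b_i$ and $g(\xi)\ge\ell_s(\xi)$. Let $q_c$ be the first point that forces $s$. If $c=1$, then $\xi=\beta_1$ works by (L1).

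Otherwise, let $e$ be the line through $q_{c-1}$ and $q_c$. The affine function $e-\ell_s$ is nonpositive at $\beta_{c-1}$ and positive at $\beta_c$. It is therefore strictly increasing and has a zero $\xi\in[\beta_{c-1},\beta_c)$, where $g(\xi)=\ell_s(\xi)$. By (L3), we have $e(b_i)\ge y=\ell_s(b_i)$, so $\xi\le b_i$.

Symmetrically, the last point that forces $s$ yields $\xi'\in[\beta_1,\beta_r]$ with $\xi'\ge b_i$ and $g(\xi')\ge\ell_s(\xi')$. Concavity now gives $g(b_i)\ge\ell_s(b_i)=y$, so $s\in H(Q)$. ∎

*Proof of Theorem 3.1.* By concavity, the points of a chain that force a given slot are consecutive. Thus
$$|F(Q)|=|F(q_1)|+\sum_{a<r}|F(q_{a+1})\setminus F(q_a)|.$$
Likewise, $H(Q)$ consists of the slots at or vertically below $q_1$ and, for each $a<r$, the slots with $\beta_a<b_i\le\beta_{a+1}$ on or below the segment $q_aq_{a+1}$.

Both contributions of a segment, and condition (L3), depend only on that segment. They can be evaluated with $O(n)$ operations, because for each agent the relevant slots form an interval whose ends are found by division and rounding.

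For each slot point $q$ and each $f\in\{0,\dots,m\}$, we store the largest $|H(Q)|$ among the chains found so far that end in $q$ and have $|F(Q)|=f$. We start with the one-point chains that satisfy (L1). We then process the segments that satisfy (L3) in order of nonincreasing slope, using each to extend the entries of its left endpoint.

This order produces only concave chains. It also accounts for every chain with strictly decreasing slopes that satisfies (L1), (L3) and $|F(Q)|\le m$. We accept if a point satisfying (L2) has an entry of at least $m$. This is correct by Observation 3.2 and Lemmas 3.3 and 3.4.

There are $O(n^2m^2)$ segments, each costing $O(n+m)$ operations, and sorting them fits within the same bound. ∎

## 4 Removing Two Resources Is Hard

**Theorem 4.1.** *For every fixed $k\ge2$, EF$k$-init Existence is strongly NP-complete, even for identical resources.*

The Locality Lemma uses that each slot lies on its own line. For $k\ge2$, the corresponding line runs $k-1$ units higher. It can then pass over nearby agents and single out a distant one. We first identify a class of constraints that can be realized in this way, and then encode Clique in that class.

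### 4.1 The Realization Lemma

**Definition 4.2.** A *pattern* is a set $I$ of agents, each with

- a cluster $c_i\in\{-1,0,1\}$ and a direction $d_i\in\{-1,1\}$ such that $|c_i+d_i|\le1$, and
- numbers $p_i,a_i\in\mathbb Z$ and $\theta_i\in\mathbb Z+\frac12$.

Agent $i$ *faces* $j$ if $c_j=c_i+d_i$. It *watches* $j$ if it faces $j$ and
$$\omega_{ij}:=(p_j-p_i)^2-a_j+\theta_i<0.$$
A set $U\subseteq I$ is *stable* if it contains every agent who watches a member of $U$.

**Lemma 4.3 (Realization Lemma).** *Fix $k\ge2$. Consider a pattern with $|p_i|,|a_i|,|\theta_i|\le B$ for an integer $B\ge1$, and an integer $0\le N\le|I|$. In time polynomial in $|I|$ and $B$, one can construct a unary-encoded instance with $m>kn$ identical resources that has a complete EF$k$-init allocation if and only if the pattern has a stable set of size $N$. Every such allocation gives each agent more than $k$ resources.*

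*Proof.* We add to $I$ four *anchors*, one for each admissible pair $(c_i,d_i)$, and extend the notion of facing to them. Put $K=k-1$, $\delta=1/(100kB^2)$ and $M=\delta^{-4}$. Define
$$(\beta_i,\alpha_i,\gamma_i)=\begin{cases}\big(c_i+\delta p_i,\ K\delta^2a_i,\ K\delta^2(\theta_i-a_i)\big)&\text{if } i\in I,\\ \big(c_i,\ \tfrac12,\ -\tfrac14\big)&\text{if $i$ is an anchor,}\end{cases}$$
$$\eta_i=-K\beta_i^2+\alpha_i,\qquad \sigma_i=-2K(\beta_i+d_i)+d_i\gamma_i.$$
For $i\in I$, we have $|\beta_i-c_i|\le1/200$ and $|\alpha_i|,|\gamma_i|\le10^{-4}$. For all agents, $|\eta_i|\le2k$ and $|\sigma_i|\le3k$. The instance is given by
$$v_i=M+\sigma_i,\quad b_i=M^2(\beta_i+2)+M\eta_i,\quad m=N+\sum_ih_i,\quad\text{where } h_i=M(3-\beta_i).$$
Each $h_i$ is an integer greater than $7k$. Multiplying all $v_i$ and $b_i$ by $4\delta^{-2}$ makes them polynomially bounded positive integers and does not affect envy.

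Write $x_i=h_i+y_i$ and $\Delta=\beta_j-\beta_i$. Substituting turns (1) into
$$y_j-y_i\le\Psi_{ij}:=k+\frac{M}{v_i}(\Phi_{ij}-k), \tag{2}$$
where
$$\Phi_{ij}:=k+\eta_i-\eta_j+\sigma_i\Delta=1+K(\Delta-d_i)^2+\alpha_i-\alpha_j+\gamma_id_i\Delta. \tag{3}$$
Call $(i,j)$ *tight* if $i$ watches $j$, or if $j$ is an anchor that $i$ faces.

**Claim 4.4.** *We have $0\le\Psi_{ij}<1$ for tight pairs, and $1\le\Psi_{ij}\le6k$ for all other pairs.*

*Proof of the claim.* We first estimate $\Phi_{ij}$ from (3), using $|\Delta|\le2.01$ and $|\Delta-d_i|\le2.01$.

**Case 1 ($i$ does not face $j$).** Here $|\Delta-d_i|\ge0.99$, $\alpha_i+\gamma_id_i\Delta\ge-0.01$ and $\alpha_j\le\frac12$. Hence $\Phi_{ij}>\frac54$.

**Case 2 ($i$ faces $j$, and an anchor is involved).** Here $|\Delta-d_i|\le2B\delta$. Up to an error of $0.01$, the value $\Phi_{ij}$ is $\frac12$ if only $j$ is an anchor, $\frac34$ if both are, and $\frac54$ if only $i$ is.

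**Case 3 ($i$ faces $j$, and $i,j\in I$).** Now $\Delta=d_i+\delta(p_j-p_i)$, so
$$\Phi_{ij}=1+K\delta^2\big(\omega_{ij}+d_i\delta(\theta_i-a_i)(p_j-p_i)\big).$$
The second term in the parentheses has absolute value at most $4B^2\delta\le1/50$, whereas $|\omega_{ij}|\ge\frac12$. Thus $\Phi_{ij}-1$ has the sign of $\omega_{ij}$, and $\delta^2/4\le|\Phi_{ij}-1|\le0.01$.

In all cases, $0\le\Phi_{ij}\le5k$. Therefore
$$|\Psi_{ij}-\Phi_{ij}|=\frac{|\sigma_i|}{v_i}\,|\Phi_{ij}-k|\le\frac{24k^2}{M}<\frac{\delta^2}{4},$$
which proves the claim. ◇

**(⇐):** Let $U$ be a stable set of size $N$. Put $y_i=1$ for $i\in U$ and $y_i=0$ for all other agents. Then $y_j-y_i\le1$ for all pairs, and $y_j\le y_i$ for tight pairs. So (2) holds. Since every $x_j>k$, the allocation is EF$k$-init.

**(⇒):** In a complete EF$k$-init allocation, $\sum_iy_i=N\ge0$, so some agent $j$ has $y_j\ge0$. Its bundle is nonempty, so (2) gives $y_i\ge-6k$ and hence $x_i>k$ for every $i$. Consequently, (2) holds for all pairs.

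The facing relation among the anchors is strongly connected, so the anchors share one value $y^*$. Every $i\in I$ faces an anchor and is faced by an anchor. By Case 2, $\Psi<1$ for the first of these pairs and $\Psi<2$ for the second. Hence $y^*\le y_i\le y^*+1$.

Let $U=\{i\in I:y_i=y^*+1\}$. This set is stable by Claim 4.4. Finally, $N=ny^*+|U|$ with $0\le N,|U|<n$, so $|U|=N$. ∎

### 4.2 Linking the Agents

A *link* is a pair $(p,p')$ of positive integers, called its *start* and *end*. A family of links is *increasing* if it can be listed so that both the starts and the ends strictly increase.

**Lemma 4.5.** *Let $\mathcal F_{-1}$ and $\mathcal F_1$ be increasing families of links with entries at most $Z$. Give each link one start agent and any positive number of end agents. These agents can be made into a pattern with $B=O(Z^2)$ in which*

1. *the start agent of $(p,p')$ watches exactly the end agents of the links that end in $p$, and*
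2. *each end agent watches exactly the start agent of its own link.*

*Proof.* List $\mathcal F_c$ in increasing order as $(s_1,s'_1),(s_2,s'_2),\dots$. Define $z_1=0$ and
$$z_{l+1}=z_l+(s_{l+1}-s_l)(s_{l+1}+s_l-s'_{l+1}-s'_l),\qquad \psi_h(l)=(s_l-s'_h)^2-z_l.$$
The agents of the $h$-th link receive the following parameters.

| | cluster | direction | $p$ | $a$ | $\theta$ |
|---|---|---|---|---|---|
| start agent | $c$ | $-c$ | $s_h$ | $z_h$ | $-\frac12$ |
| end agents | $0$ | $c$ | $s'_h$ | $0$ | $-\psi_h(h)-\frac12$ |

As $|z_l|\le2Z^2$, all parameters are $O(Z^2)$.

A start agent $i$ faces exactly the end agents $j$, and $\omega_{ij}=(p_j-p_i)^2-\frac12$. This gives the first property.

An end agent of the $h$-th link faces exactly the start agents of $\mathcal F_c$. For the $l$-th of them, $\omega=\psi_h(l)-\psi_h(h)-\frac12$. The integer
$$\psi_h(l+1)-\psi_h(l)=(s_{l+1}-s_l)(s'_{l+1}+s'_l-2s'_h)$$
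is negative for $l<h$ and positive for $l\ge h$. Hence $\omega<0$ exactly if $l=h$. ∎

### 4.3 Proof of Theorem 4.1

Let $(G=(V,E),\kappa)$ be an instance of the NP-complete problem Clique. We may assume $2\le\kappa<|V|$ and $\binom\kappa2\le|E|$.

Identify $V\cup E$ with $[P]$, and write $\langle\tau,a\rangle=\tau P+a$ for "element $a$ at time $\tau$". List all pairs of an edge and one of its endpoints as $(e_\tau,w_\tau)$ for $\tau\in[2|E|]$, and put $\tau^*=2|E|+2$.

- The family $\mathcal F_{-1}$ contains $(\langle\tau,a\rangle,\langle\tau+1,a\rangle)$ for all $a\in[P]$ and $0\le\tau<\tau^*$. For $w\in V$, the link ending in $\langle\tau^*,w\rangle$ is the *terminal link* of $w$.
- The family $\mathcal F_1$ contains a *loop* $(\langle0,e\rangle,\langle0,e\rangle)$ for each $e\in E$, and the link $(\langle\tau,e_\tau\rangle,\langle\tau+1,w_\tau\rangle)$ for each $\tau\in[2|E|]$.

Both families are increasing. Following consecutive links from the loop of $e$, one reaches no other loop, and one reaches exactly the terminal links of the two endpoints of $e$.

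Let $\Lambda$ be twice the number of links, $W=\Lambda+1$ and $W'=(|V|+1)W$. Each loop gets $W'-1$ end agents, each terminal link gets $W$, and every other link gets one. Thus a loop has $W'$ agents, while the agents outside the loops number at most $W|V|+\Lambda<W'$.

Apply Lemma 4.5, and put
$$N=W'\binom\kappa2+W\kappa+\Lambda\le|I|.$$
By Lemma 4.3, it suffices to show that $G$ has a clique of size $\kappa$ if and only if there is a stable set of size $N$.

**(⇒):** Take all agents of the links reachable from the loops of the clique's edges. They form a stable set whose size lies between $N-\Lambda$ and $N$. Nobody watches the end agents of a terminal link. We can therefore reach size $N$ by adding at most $\Lambda<W$ such agents of a vertex outside the clique.

**(⇐):** Let $U$ be a stable set of size $N$. The start agent and the end agents of a loop watch each other, so $U$ contains all or none of them. Since $W\kappa+\Lambda<W'$, the set $U$ contains exactly $\binom\kappa2$ loops and $W\kappa+\Lambda<W(\kappa+1)$ other agents. Each endpoint of the corresponding edges contributes $W$ such agents. These $\binom\kappa2$ edges thus have at most $\kappa$ endpoints and form a clique. ∎

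## 5 Two Resource Types Are Hard

For EF1-init, a second type can simulate the removal of a second resource.

**Corollary 5.1.** *EF1-init Existence is strongly NP-complete for two resource types.*

*Proof.* Take an instance from the proof of Theorem 4.1 with $k=2$. Replace $2n$ of its resources by $n$ *double* resources, each worth $2v_i$ to agent $i$. Splitting the double resources turns an EF1-init allocation into an EF2-init allocation. Conversely, by Lemma 4.3, a complete EF2-init allocation gives everyone at least two resources. Merging two in each bundle yields an EF1-init allocation. ∎

Exact envy-freeness needs a different construction.

**Theorem 5.2.** *EF-init Existence is strongly NP-complete for two resource types.*

We place agents on a grid. An agent's row fixes its approximate exchange rate between the two types and leaves it two possible bundles. Lower-order terms make this choice interact only with neighbouring grid points.

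*Proof.* We reduce from Vertex Cover on planar graphs, which is NP-complete [Garey et al., 1976]. Let $(G,\kappa)$ be an instance.

Every planar graph has a polynomial-time computable *visibility representation* on an integer grid of polynomial size [Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986]. In it, vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment. After scaling and shifting, all segment ends have even coordinates, all columns are nonnegative, and all rows lie in $[L]$. Let $K=L+2$, and let $W$ be one more than the number of grid points on the segments.

There is one *sink* agent. Every other agent has a row $\rho_i$, a column $\beta_i$, a bias $\epsilon_i$ and an offset $o_i$.

- Each vertex has $W$ *vertex agents* of bias $2K$ on the grid points of its segment, at least one on each point.
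- Each interior grid point of an edge segment has one *wire agent* of bias $-1$.
- Each row $\rho\in[L]$ has two *pins* in column $-2\rho$, with bias $1$ and offsets $0$ and $-1$.
- Row $L+1$ has $W(\kappa+1)$ *cap agents* in column $-2L-2$, with bias and offset $0$.

The offset of a vertex or wire agent is the number of wire agents strictly below it in its column.

There are
$$m'=\sum_i(\rho_i-1)+L+W(\kappa+1)-1$$
*special* resources, where the sum excludes the sink. Let $S\ge100$ be the least integer exceeding $n$, $m'$, $K$ and all $|\beta_i|$, and put $M=S^4$. There are $30S^4$ *plain* resources.

The sink has initial utility $0$ and values every resource at $2M$. Every other agent $i$ values a plain resource at $v_i=M+2K\beta_i$ and a special one at $\rho_iv_i+\epsilon_i$. Its initial utility is
$$b_i=12MS^3-M\beta_i-K\beta_i^2+o_i\in[11MS^3,13MS^3].$$
All these numbers are polynomially bounded integers.

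Suppose that each non-sink agent $i$ holds $\beta_i+y_i$ plain and $\zeta_i$ special resources. For two such agents,
$$b_j+u_i(X_j)-b_i-u_i(X_i)=v_i\Gamma_{ij}+\phi_{ij},$$
where
$$\Gamma_{ij}=y_j-y_i+\rho_i(\zeta_j-\zeta_i),\qquad \phi_{ij}=-K(\beta_j-\beta_i)^2+o_j-o_i+\epsilon_i(\zeta_j-\zeta_i).$$
We have $|\phi_{ij}|\le7S^3<M/2<v_i$. So if $X_j\ne\emptyset$, agent $i$ does not envy $j$ exactly if
$$\Gamma_{ij}<0,\qquad\text{or}\qquad\Gamma_{ij}=0\ \text{ and }\ \phi_{ij}\le0. \tag{4}$$
Call $i$ *down* if $\zeta_i=\rho_i-1$ and *up* if $\zeta_i=\rho_i$. We show that a complete EF-init allocation exists if and only if $G$ has a vertex cover of size at most $\kappa$.

**(⇒):** Some bundle contains at least $30S^3$ plain resources and is worth at least $15MS^3$ to everyone. An agent with an empty bundle would envy its holder. Hence no bundle is empty, and (4) holds for all non-sink pairs.

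Since $\Gamma_{ij}+\Gamma_{ji}=(\rho_i-\rho_j)(\zeta_j-\zeta_i)$ and both summands are nonpositive, we obtain three facts:

- $\rho_i<\rho_j$ implies $\zeta_i\le\zeta_j$;
- $\rho_i=\rho_j$ implies $\Gamma_{ij}=0$;
- $\zeta_i=\zeta_j$ implies $y_i=y_j$.

For the pins $i,j$ of a row with $o_j=-1$, we have $\phi_{ij}=\zeta_j-\zeta_i-1=-\phi_{ji}$, so $\zeta_j=\zeta_i+1$. Induction from row $1$ upwards gives $\zeta_i\ge\rho_i-1$ for all non-sink agents, with strict inequality for at least one pin in each of the $L$ rows. The vertex, wire and cap agents therefore exceed these bounds by less than $W(\kappa+1)$ in total.

In particular, some cap agent has $\zeta_i=L$. Induction from row $L$ downwards now gives $\zeta_i\le\rho_i$ in rows $1,\dots,L$. All agents in these rows are thus up or down, and each row has one pin of each kind.

If $\rho_i\le L$ and $\zeta_j\in\{\rho_i-1,\rho_i\}$, then $j$ has the same pair $(y,\zeta)$ as a pin in row $\rho_i$. Hence $\Gamma_{ij}=0$, and so $\phi_{ij}\le0$. This excludes three situations:

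1. Agents $i,j$ of one vertex lie on equal or adjacent points, $i$ is down and $j$ is up. Here $\phi_{ij}\ge K-L>0$.
2. A wire agent $i$ is up and an agent $j$ directly above it is down. Here $\phi_{ij}=1$.
3. A vertex agent $i$ and the wire agent $j$ directly above it are both down. Here $\phi_{ij}=2K$.

By the first, all agents of a vertex have the same state. If the upper endpoint of an edge is down, then its whole wire is down by the second, and its lower endpoint is up by the third. So the up vertices form a vertex cover. Each contributes an excess of $W$, so there are at most $\kappa$ of them.

**(⇐):** Let $C$ be a vertex cover of size at most $\kappa$. The up agents are the agents of vertices in $C$, the pins of offset $-1$, and the wire agents of edges whose lower endpoint is outside $C$. All other non-sink agents are down. This uses at most $m'$ special resources, and the sink receives the rest.

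Put $y_i=y^*-\binom{\zeta_i+1}{2}$, so that agent $i$'s number of plain resources is within $S^2$ of $y^*$. The sink receives $y^*+s$ plain resources. By division with remainder, we can choose integers $y^*$ and $8S^3\le s<8S^3+n$ so that exactly $30S^4$ plain resources are used. Then $y^*>S^2$, so every agent receives a positive number of them.

Agent $i$ values the sink's bundle at most $v_i(s+2S^2)\le9MS^3<b_i$ above its own. The sink values its own bundle at least $2M(8S^3-S^2-S)\ge b_i$ above that of $i$. So no envy involves the sink.

For the other pairs, $\Gamma_{ij}=f(\zeta_j)-f(\zeta_i)$ with $f(r)=\rho_ir-\binom{r+1}2$. Over the integers, $f$ is maximal exactly at $\rho_i-1$ and $\rho_i$. By (4), it remains to show $\phi_{ij}\le0$ for distinct $i,j$ with $\zeta_j\in\{\rho_i-1,\rho_i\}$.

Such pairs satisfy $|\zeta_j-\zeta_i|\le1$, $|\rho_j-\rho_i|\le1$ and $|o_j-o_i|\le K-1$. If their columns differ by at least two, then $\phi_{ij}\le-4K+K+2K<0$. Within a pin column or the cap column, $\phi_{ij}=0$. Two cases remain, both with $|\beta_j-\beta_i|\le1$.

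**Case 1 ($i$ is a wire agent).** For adjacent columns, $\phi_{ij}\le-K+(K-1)+1=0$.

If $j$ is directly above $i$, then $j$ is down. So is $i$, either because they share a wire or because $C$ covers the edge. Thus $\phi_{ij}=1-1=0$.

If $j$ is directly below $i$, then $j$ is up. If $j$ is a wire agent, then $i$ is up and $\phi_{ij}=-1+1=0$. If $j$ is a vertex agent, then $i$ is down and $\phi_{ij}=0$.

**Case 2 ($i$ is an agent of vertex $w$).** As segment ends have even coordinates, $j$ belongs to $w$ or to a wire incident to $w$. A wire agent $j$ in the row above is down, which means $w\in C$ and $\zeta_j=\zeta_i$. In the other cases, $\zeta_j\le\zeta_i$ is immediate. So the bias term is nonpositive.

In the same column we have $o_j\le o_i$, and in an adjacent column we have $-K+o_j-o_i<0$. Hence $\phi_{ij}\le0$. ∎

## 6 Discussion

Unless P = NP, the tractability result of Boehmer and Kreisel extends to exactly one further entry of our table, namely EF1-init with identical resources. The hardness for $k\ge2$ needs very little disagreement: before scaling, all $v_i$ lie in $[M-3k,M+3k]$. If they are exactly equal, utilities are diminishing in the sense of Boehmer and Kreisel, and their results guarantee a complete EF1-init allocation.

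**Limitations.** Like their algorithm, ours is polynomial in $m$ and not in $\log m$. Our reductions also need many agents. With a fixed number of agents and types, all allocations can be enumerated in polynomial time, up to exchanging resources of the same type.

**Directions for Future Work.** We leave open whether Theorem 3.1 extends to a binary encoding of $m$. Our reductions use many distinct initial utilities, so the parameterized complexity with respect to their number also deserves study.

## Appendix A: Binary Utilities

The following variation on the colouring reduction of Boehmer and Kreisel (their Theorem 3.4) uses an unbounded number of types.

**Proposition A.1.** *EF1-init Existence is NP-complete, even if all initial utilities and all utilities for single resources are $0$ or $1$.*

*Proof.* We reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete [Lovász, 1973], and assume that no vertex is isolated. The resources are the vertices and one extra resource. Two colour agents have initial utility $0$ and value only the extra resource. Each hyperedge has an agent with initial utility $1$ who values exactly its three vertices.

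Some colour agent ends with utility $0$ and envies every hyperedge agent whose bundle is nonempty. So the colour agents must receive all resources. They never envy each other under EF1-init. A hyperedge agent envies a colour agent exactly if the latter holds all three of its vertices. ∎

## References

- H. Aziz, J. Lindsay, A. Ritossa, and M. Suzuki. 2023. Fair allocation of two types of chores. *AAMAS '23*. arXiv:2211.00879.
- M. Bentert, R. Bredereck, E. Deltl, P. Jain, and L. Kellerhals. 2025. How to resolve envy by adding goods. *IJCAI '25*, 3753–3761.
- N. Boehmer and L. Kreisel. 2026. Fair allocation with initial utilities. arXiv:2602.14850.
- A. Deligkas, E. Eiben, R. Ganian, T.-L. Goldsmith, and S. D. Ioannidis. 2025. The complexity of extending fair allocations of indivisible goods. *AAAI '25*, 13745–13753.
- V. Dujmović and D. R. Wood. 2005. Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Math. Theor. Comput. Sci.* 7, 155–202.
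- D. Eppstein, M. Overmars, G. Rote, and G. Woeginger. 1992. Finding minimum area $k$-gons. *Discrete Comput. Geom.* 7, 45–58.
- M. R. Garey, D. S. Johnson, and L. Stockmeyer. 1976. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 237–267.
- D. S. Johnson and K. A. Niemi. 1983. On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8, 1–14.
- C.-C. Lin, G. Fertin, P.-A. Chen, S. Vialette, G. Jean, E. Benoist, and C. Cleveland. 2026. Resolving envy by adding goods with bounded supply: A type-count dichotomy and two-agent hardness. arXiv:2608.10326.
- L. Lovász. 1973. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.
- V. Prakash HV, A. Igarashi, and R. Vaish. 2025. Fair and efficient completion of indivisible goods. *AAAI '25*, 14045–14053.
- P. Rosenstiehl and R. E. Tarjan. 1986. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.* 1, 343–353.
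- R. Tamassia and I. G. Tollis. 1986. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* 1, 321–341.
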